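\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\HE}{\mathrm{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\gs}{\gamma_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\title{The sample complexity of robust hypothesis testing\\ in Hellinger distance at every slackness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samples come from a distribution that is $\gamma$ times closer, in Hellinger distance, to one of two known distributions than to the other. We characterize the number of samples needed to identify the closer one, for every pair of distributions and every $\gamma>1$, up to constant factors and an arbitrarily small change of $\gamma$. Earlier tests for general pairs require $\gamma\ge1+\sqrt2$. For the worst pair on $k$ symbols we find the sample complexity up to universal constants, with no change of $\gamma$. It has a phase transition at $\gamma=\sqrt{2+\sqrt2}$: it is bounded in $k$ above this value, grows as $(k/\log k)^{2/5}$ at it, and grows as $k/\log k$ below it.
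\end{abstract}

\section{Introduction}

\subsection{Simple hypothesis testing}

Let $P\neq Q$ be known distributions on a standard Borel space $\cX$, and suppose that we observe independent samples from an unknown distribution $R$. We write $p,q,r$ for the densities with respect to a $\sigma$-finite measure $\mu$ that gives unit mass to each atom of $P+Q$. Norms and inner products are those of $L^2(\mu)$. The Hellinger distance is defined by
\[
\HE^2(P,Q)=\tfrac12\|\sqrt p-\sqrt q\|^2=1-\ip{\sqrt p}{\sqrt q},
\]
and $1-\HE^2$ is called the affinity. The error of a test is the larger of its two error probabilities. Throughout, $\delta\in(0,1/4]$ is the target error, and
\[
h=\HE^2(P,Q),\qquad \ell=\log(1/\delta).
\]
If $R$ is promised to be $P$ or $Q$, the Neyman-Pearson test is optimal. For $h\le1/2$ it needs $\Theta(\ell/h)$ samples \cite{baryossef}.

\subsection{Robust hypothesis testing}

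To allow for an imperfect model, Suresh \cite{suresh} introduced $\gamma$-robust testing. Here $R$ is only promised to satisfy one of
\begin{align*}
\cH_0&:\ \gamma\,\HE(P,R)\le \HE(Q,R),\\
\cH_1&:\ \gamma\,\HE(Q,R)\le \HE(P,R),
\end{align*}
where $\gamma>1$ is the slackness. Let $N^*_\delta(P,Q,\gamma)$ be the least number of samples with which some test, possibly randomized, has error at most $\delta$ for all such $R$. It is nonincreasing in $\gamma$ and may be infinite. The main theorem of \cite{suresh} states that
\[
N^*_\delta(P,Q,\gamma)=O_\gamma(\ell/h)\qquad\text{for }\gamma>2+\sqrt2 .
\]
So for large slackness, robustness costs only a constant factor. For small slackness it can cost more, and the cost is no longer a function of $h$. This leads to our question.
\begin{center}
\textit{For a given pair $P,Q$ and an arbitrary $\gamma>1$, how many samples does robustness cost?}
\end{center}
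We show that the answer is governed by one explicit number, an effective alphabet size of the pair.

\subsection{Related works}

Robust tests go back to Huber \cite{huber}, and tests between Hellinger balls to Le Cam and Birg\'e; see \cite{lecam}. The closest work to ours is that of Modak, Balakrishnan and Suresh \cite{modak}, whose slack factor is our $\gamma^2$. They note that a test of Baraud \cite{baraud} handles slackness $1+\sqrt2\approx2.414$, which is the best bound for general pairs that we know of. They also give a pair for which no finite sample suffices when $\gamma$ is below
\[
\gs=\sqrt{2+\sqrt2}\approx1.848 .
\]
They match this value for pairs with disjoint supports and leave the general case open. Their lower bound adapts a birthday argument of Bousquet, Kane and Moran \cite{bkm} for total variation, and on $k$ symbols it gives order $\sqrt k$ samples. Our hard instances build on theirs, in which mass is either spread evenly or concentrated in rare spikes. Vallinayagam, Pensia and Jog \cite{vpj} study the sample complexity of a fixed pair under additive, subtractive and total variation contamination, where the hypotheses are convex and least favorable distributions exist.

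The rate $k/\log k$ is familiar from functional estimation and tolerant testing \cite{vv,wy,cjkl}, including additive estimation of the Hellinger distance \cite{hjw}. High-confidence estimators are studied in \cite{ho}. These results do not say for which pairs and which $\gamma$ this cost must be paid. We borrow two methods from that literature: unbiased estimation of a smooth approximation, and priors with matching moments \cite{lns,cl,wy}. Our estimator of the square root truncates an integral representation, in the spirit of \cite{osw}.

\section{Contributions}

\subsection{Test statistic}

Given a slackness $\gamma$, put
\[
u=\sqrt r,\quad d=\sqrt p-\sqrt q,\quad \theta=\frac1{\gamma^2-1},\quad A=\sqrt p+\theta d,\quad B=\sqrt q-\theta d .
\]
Then $\|d\|^2=2h$ and
\begin{equation}\label{eq:lin}
\ip uA-1=\theta\left(\HE^2(Q,R)-\gamma^2\HE^2(P,R)\right).
\end{equation}
Thus $\cH_0$ says $\ip uA\ge1$, and likewise $\cH_1$ says $\ip uB\ge1$.

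We can estimate $u$ at heavy atoms. Elsewhere $R$ may hide its mass in spikes, which removes the contribution of the negative part of $A$ or $B$. For a resolution $\tau>0$ we therefore define
\[
V=\{x:\max(P\{x\},Q\{x\})>\tau\},\qquad
(a,b)=\begin{cases}(A,B)&\text{on }V,\\ (A_+,B_+)&\text{off }V.\end{cases}
\]
Call $\tau$ \emph{$\gamma$-separating} if $\|ta+(1-t)b\|\le1$ for some $t\in[0,1]$. This is checked by minimizing a quadratic in $t$. The \emph{effective alphabet size} is
\[
K_\gamma(P,Q)=\inf\{h/\tau:\ \tau\text{ is $\gamma$-separating}\}\in[0,\infty].
\]

On $V$ we use the following estimator, constructed in Section~\ref{sec:root}. Here and below, $c$ and $C$ are positive constants that may change from line to line. They are universal unless stated otherwise.

\begin{Lemma}\label{lem:root}
For every $L>0$ there is a function $\phi$ on the nonnegative integers with the following properties. For $y\ge0$ and $N\sim\Poi(y^2)$, the variable $\phi(N)-\EE\phi(N)$ is sub-Gaussian with variance proxy $Ce^{2L}$. The bias $\beta(y)=\EE\phi(N)-y$ satisfies
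\[
|\beta(y)-\beta(z)|\le \frac1{\sqrt L}\min\Big\{2,\ \frac{8|y-z|}{z}\Big\}\qquad(y\ge0,\ z>0).
\]
\end{Lemma}

Fix a separating $\tau$ and a corresponding $t$, and let $w=ta+(1-t)b$. Let $\psi=(a-b)/(2w)$ off $V$, with $0/0=0$, and $\psi=0$ on $V$. Draw $\Poi(n)$ samples $X_i$, and let $N_x$ count the occurrences of $x$. With $v=\max(\sqrt p,\sqrt q)$, define
\begin{equation}\label{eq:T}
T=\sum_{x\in V}(a-b)(x)\,\hat u_x+\int\psi w^2d\mu+\frac1n\sum_i\psi(X_i),
\qquad \hat u_x=\frac{\phi(N_x)-\beta(\sqrt n\,v(x))}{\sqrt n}.
\end{equation}
The test outputs $\cH_0$ if $T>0$ and $\cH_1$ otherwise. The statistic is a surrogate for $\ip u{a-b}$, in which $\sqrt r$ is replaced off $V$ by its tangent $(r+w^2)/(2w)$. The use of a tangent is due to Baraud \cite{baraud}, who takes $w^2=(p+q)/2$.

\subsection{Theoretical guarantees}

Let
\[
\Phi(K)=\ell+\frac{K}{\log(e+K/\ell)},\qquad \Phi(\infty)=\infty .
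\]
Our main result extends the theorem of \cite{suresh} to all $\gamma>1$, with a lower bound for every pair.

\begin{Theorem}\label{thm:main}
Let $1<\gamma_-<\gamma<\gamma_+$. For all $P\ne Q$ and all $\delta\le1/4$,
\[
c_{\gamma,\gamma_+}\,\frac{\Phi(K_{\gamma_+}(P,Q))}{\HE^2(P,Q)}\ \le\ N^*_\delta(P,Q,\gamma)\ \le\ \frac{C}{(1-\gamma_-/\gamma)^2}\cdot\frac{\Phi(K_{\gamma_-}(P,Q))}{\HE^2(P,Q)},
\]
where $C$ is universal and $c_{\gamma,\gamma_+}>0$ depends only on $\gamma$ and $\gamma_+$.
\end{Theorem}

The two bounds evaluate $K$ at slightly different values of the slackness. For the worst pair on a finite alphabet we remove this gap and also find the dependence on $\gamma$. Let $N_\delta(k,h,\gamma)$ be the supremum of $N^*_\delta(P,Q,\gamma)$ over pairs on $k$ symbols with $\HE^2(P,Q)=h$.

\begin{Theorem}\label{thm:phase}
Let $k\ge3$, $0<h\le1/2$, $\delta\le1/4$ and $\kappa=\Phi(k)/\ell$. Up to universal constant factors,
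\[
N_\delta(k,h,\gamma)\asymp\frac{\ell}{h}\cdot
\begin{cases}
\dfrac{\kappa^{2/5}+(\gs-\gamma)^3\kappa}{(\gamma-1)^2},&1<\gamma\le\gs,\\[3mm]
\min\left\{\kappa^{2/5},\ 1+\dfrac1{(\gamma-\gs)^2}\right\},&\gamma>\gs.
\end{cases}
\]
\end{Theorem}

For constant $\delta$ we have $\kappa\asymp k/\log k$. The transition then takes place in a window of width $(k/\log k)^{-1/5}$ around $\gs$, where the sample complexity is of order $(k/\log k)^{2/5}/h$.

\subsection{Implications for robustness at the Neyman-Pearson rate}

\begin{Corollary}\label{cor}
\begin{enumerate}
\item If $\gamma>\gs$, then $N^*_\delta(P,Q,\gamma)\le C(1-\gs/\gamma)^{-2}\ell/h$ for every pair. At $\gamma=\gs$ no bound in terms of $h$ and $\delta$ alone is possible.
\item If $\gamma_0^{-4}q\le p\le\gamma_0^4q$, then $N^*_\delta(P,Q,\gamma)\le C(1-\gamma_0/\gamma)^{-2}\ell/h$ for every $\gamma>\gamma_0$.
\item Suppose that $P$ and $Q$ have no atoms, and let $\gamma_0=\inf\{\gamma>1:K_\gamma(P,Q)=0\}$. Then $N^*_\delta(P,Q,\gamma)$ is at most $C(1-\gamma_0/\gamma)^{-2}\ell/h$ for $\gamma>\gamma_0$, and is infinite for $\gamma<\gamma_0$.
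\end{enumerate}
\end{Corollary}

The first part closes the gap left in \cite{modak}. Since $K_{\gs}=0$ for every pair (Lemma~\ref{lem:star}), it also shows that $K_{\gamma_-}$ cannot be replaced by $K_\gamma$ in Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:main}}

We use Bernstein's inequality in the following form. Let $S$ be a sum of independent variables bounded by $s$ in absolute value, or let $S=\sum_if(X_i)$ over a Poisson sample with $|f|\le s$. Then
\[
\Pr(|S-\EE S|>y)\le2\exp\left(-c\min\{y^2/\Var S,\ y/s\}\right).
\]
In the second case $\Var S=n\|fu\|^2$.

\subsection{Upper bound}

\begin{Lemma}\label{lem:star}
At slackness $\gs$ and with $t=1/2$, we have $w^2\le(p+q)/2$ for every $\tau$. Hence $K_{\gs}(P,Q)=0$.
\end{Lemma}
\begin{proof}
Here $\theta=\sqrt2-1$. Where $(a,b)=(A,B)$, we have $w=(\sqrt p+\sqrt q)/2$. Elsewhere exactly one of $A,B$ is negative, because $A+B\ge0$. If it is $B$, then $0\le w=A/2\le(1+\theta)\sqrt p/2=\sqrt{p/2}$. The other case is symmetric.
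\end{proof}

In the next two lemmas $T$ is built at a slackness at most $\gs$, so that $\theta\ge\sqrt2-1$ and
\[
|a-b|\le|A-B|=(1+2\theta)|d|\le5\theta|d| .
\]
Let $D=\max(\HE^2(P,R),\HE^2(Q,R))$. The triangle inequality gives $h\le4D$. Define $g=(a-b)u$ on $V$ and $g=\psi(u^2+w^2)$ off $V$.

\begin{Lemma}\label{lem:mean}
We have $1/5\le t\le4/5$ and $(1-t)\int g\,d\mu\ge\ip uA-1$. Moreover,
\[
\Big|\EE T-\int g\,d\mu\Big|\le C\theta D\sqrt{\frac{K}{nLh}}
\]
holds with $K=h/\tau$. If $|\cX|=k$, it also holds with $K=k$.
\end{Lemma}
\begin{proof}
Let $s=t(1+2\theta)-\theta$. Then
\begin{equation}\label{eq:s}
w\ge tA+(1-t)B=s\sqrt p+(1-s)\sqrt q,\qquad \ip w{\sqrt p}\ge1-(1-s)h,\qquad \ip w{\sqrt q}\ge1-sh .
\end{equation}
As $\|w\|\le1$, we get $s\in[0,1]$. Hence $t$ and $1-t$ are at least $\theta/(1+2\theta)\ge1/5$.

Next, $(1-t)(a-b)=a-w$. We claim that pointwise
\[
(1-t)g\ge uA-\tfrac12(u^2+w^2).
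\]
On $V$ this is $uw\le(u^2+w^2)/2$. Off $V$, if $w>0$, the left side is $(a/w-1)(u^2+w^2)/2$, and $a(u^2+w^2)/(2w)\ge au\ge Au$ because $a\ge0$. If $w=0$ off $V$, then $A=0$ and the claim reduces to $2(1-t)\psi\ge-1$. Integrating the claim gives the second assertion.

For $x\in V$ we have $v(x)>\sqrt\tau$, so Lemma~\ref{lem:root} gives
\begin{equation}\label{eq:bias}
|\EE\hat u_x-u(x)|\le\frac1{\sqrt{nL}}\min\Big\{2,\ \frac{8|u(x)-v(x)|}{\sqrt\tau}\Big\}.
\end{equation}
Also $\|u-v\|^2\le\|u-\sqrt p\|^2+\|u-\sqrt q\|^2\le4D$ and $\|a-b\|\le5\theta\sqrt{2h}$. Both bias bounds now follow from the Cauchy-Schwarz inequality and $h\le4D$.
\end{proof}

\begin{Lemma}\label{lem:dev}
With probability at least $1-\delta/4$,
\[
|T-\EE T|\le C\theta\left(\big(e^L\|d1_V\|+\sqrt D\big)\sqrt{\ell/n}+\ell/n\right).
\]
\end{Lemma}
\begin{proof}
The counts $N_x$ are independent. By Lemma~\ref{lem:root}, the centered first sum in \eqref{eq:T} is sub-Gaussian with variance proxy $C\theta^2e^{2L}\|d1_V\|^2/n$. Off $V$ we have $w\ge(a+b)/5\ge(\sqrt p+\sqrt q)/5$. Hence $|\psi|\le5/2$ and $|\psi|\sqrt q\le C\theta|d|$, and
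\[
\|\psi u\|\le\|\psi\sqrt q\|+\tfrac52\|u-\sqrt q\|\le C\theta\sqrt D .
\]
Apply Bernstein's inequality to the last sum in \eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of the upper bound]
By Lemma~\ref{lem:star} we may assume $\gamma_-\le\gs$, and we may assume $K_{\gamma_-}<\infty$. Build $T$ at slackness $\gamma_-$, from a separating $\tau$ with $K:=h/\tau\le K_{\gamma_-}+1$. Let
\[
\eta=1-\gamma_-/\gamma,\qquad L=\tfrac14\log(e+K/\ell),\qquad n=C_1\frac{K/L+e^{2L}\ell}{\eta^2h}.
\]
Under $\cH_0$ we have $D=\HE^2(Q,R)$, and \eqref{eq:lin} gives $\ip uA-1\ge\theta\eta D$. By Lemma~\ref{lem:mean}, $\int g\,d\mu\ge\theta\eta D$. If $C_1$ is a large universal constant, the bias in Lemma~\ref{lem:mean} and the deviation in Lemma~\ref{lem:dev} are each at most $\theta\eta D/3$. Thus $T>0$ with probability at least $1-\delta/4$. Exchanging $P$ with $Q$ and $t$ with $1-t$ negates $T$, which handles $\cH_1$.

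For $n\ge6\ell$ we have $\Pr(\Poi(n)>2n)\le e^{-n/3}\le\delta/2$. So the test can be run on $\lceil2n\rceil$ samples at an additional error of $\delta/2$. Finally, $K/L+e^{2L}\ell\le C\Phi(K)\le C\Phi(K_{\gamma_-})$.
\end{proof}

The proof also covers an $R$ with a part singular to $\mu$. Add that part to $\mu$ and put $p=q=0$ on it. There we only need $2(1-t)\psi\ge-1$ and $2t\psi\le1$. These hold at every point, whichever versions of the densities were used to compute $\psi$.

\subsection{Lower bound}

If a test distinguishes two laws with error at most $\delta'\le1/2$, then data processing bounds their affinity by $2\sqrt{\delta'(1-\delta')}$. Since $4\delta/3\le1/3$, there is a universal $c_0>0$ such that
\begin{equation}\label{eq:aff}
\text{error at most }4\delta/3\quad\Longrightarrow\quad\text{affinity at most }e^{-c_0\ell}.
\end{equation}

\begin{Lemma}\label{lem:reduce}
For $i=0,1$ let $W_i$ be a random finite measure. Suppose that, with probability at least $1-\delta/6$, we have $W_i(\cX)\ge1/2$ and $W_i/W_i(\cX)$ satisfies $\cH_i$. Let $n\ge40\ell$. If the laws of the Poisson processes with random intensities $nW_0$ and $nW_1$ have affinity greater than $e^{-c_0\ell}$, then $N^*_\delta(P,Q,\gamma)>n/4$.
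\end{Lemma}
\begin{proof}
Suppose that a test needs at most $n/4$ samples. Run it on points of the process, taken in random order. Given $W_i$ and their number, the points are independent with law $W_i/W_i(\cX)$. If $W_i(\cX)\ge1/2$, there are fewer than $n/4$ points with probability at most $e^{-n/16}\le\delta/6$. The total error is at most $4\delta/3$, contradicting \eqref{eq:aff}.
\end{proof}

The next lemma, proved in Section~\ref{sec:prior}, gives a nearly constant multiplier $Y$ and a spiky multiplier $Y'$ that are hard to tell apart.

\begin{Lemma}\label{lem:prior}
For $\epsilon\in(0,1)$ and an integer $L\ge2$, there are random variables $Y,Y'\in[0,9L^2/\epsilon^3]$ with
\[
\EE Y=\EE Y'=1,\qquad \EE Y^2=\EE Y'^2\le6L^2/\epsilon^2,\qquad \EE\sqrt Y\ge1-\epsilon,\qquad \EE\sqrt{Y'}\le\epsilon .
\]
For $0\le\lambda\le\epsilon^3/(140L)$, the Poisson mixtures satisfy $\HE^2(\Poi(\lambda Y),\Poi(\lambda Y'))\le e^{-L}$.
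\end{Lemma}

\begin{proof}[Proof of the lower bound]
In this proof constants may depend on $\gamma$ and $\gamma_+$.

\emph{Two points.} Let $\sigma=(1+\gamma)^{-2}$, $R_0=(1-\sigma)P+\sigma Q$ and $R_1=\sigma P+(1-\sigma)Q$. Convexity gives $\HE^2(P,R_0)\le\sigma h$. Hence $\HE(Q,R_0)\ge(1-\sqrt\sigma)\sqrt h\ge\gamma\HE(P,R_0)$. So $R_0$ satisfies $\cH_0$, and likewise $R_1$ satisfies $\cH_1$. By joint convexity of $\HE^2$, their affinity is at least $1-(1-2\sigma)h\ge(2\sigma)^h$. Now \eqref{eq:aff} gives $N^*_\delta\ge c\ell/h$.

It remains to prove $N^*_\delta\ge cK/(h\log(K/\ell))$ for every $K<K_{\gamma_+}$ such that $K/\ell$ exceeds a large constant. Fix such a $K$, put $\tau=h/K$, and form $\theta,A,B,a,b$ at slackness $\gamma_+$. This $\tau$ is not separating.

\emph{A common center.} Let $w_t=ta+(1-t)b$ and $F(t)=\|(w_t)_+\|^2$. The inequalities \eqref{eq:s} hold for every $w_t$. If $s\in[0,1]$, then $w_t\ge0$, so $F(t)=\|w_t\|^2>1$. Otherwise $(w_t)_+$ has inner product greater than one with $\sqrt p$ or $\sqrt q$, and again $F(t)>1$.

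Let $t$ minimize $F$ on $[0,1]$, and put $u=(w_t)_+/\sqrt{F(t)}$. Since $F'(t)=2\ip{(w_t)_+}{a-b}$, optimality gives $\ip u{w_{t'}-w_t}\ge0$ for $t'=0,1$. As $\ip u{w_t}=\sqrt{F(t)}$,
\[
\|u\|=1,\qquad \ip ua\ge1,\qquad\ip ub\ge1,\qquad 0\le u\le C\sqrt{p+q}.
\]

\emph{The priors.} Let $S_0=\{A<0\}\setminus V$ and $S_1=\{B<0\}\setminus V$. These sets are disjoint. On them one of $\sqrt p,\sqrt q$ exceeds $\gamma_+^2$ times the other. So $p+q\le Cd^2$ there, and $(P+Q)(S_0\cup S_1)\le Ch$. Off $V$, the atoms of $P+Q$ have mass at most $2\tau$. We can thus cut each $S_i$ into finitely many pieces of mass at most $2\tau$. Merging pieces greedily within each $S_i$ gives at most $CK$ cells, each of $(P+Q)$-mass at most $4\tau$.

Take $Y,Y'$ from Lemma~\ref{lem:prior}, with $L=\lceil2\log(K/\ell)\rceil$ and a small constant $\epsilon$. Define $W_0$ by multiplying the density $u^2$ by an independent copy of $Y'$ on each cell of $S_0$, and of $Y$ on each cell of $S_1$. Define $W_1$ with $Y$ and $Y'$ exchanged.

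Let $U^2$ be the density of $W_0$, with $U\ge0$, and let $Z=\|U\|^2$. We have $a=0$ on $S_0$ and $a=A$ elsewhere. Also $\int_{S_0\cup S_1}u|A|\,d\mu\le Ch$ and $\EE\sqrt Y\le1$. Hence
\[
\EE Z=1,\qquad \EE\ip UA\ge\ip ua-C_1\epsilon h\ge1-C_1\epsilon h,
\]
where $C_1$ does not depend on $\epsilon$. Each of $Z$ and $\ip UA$ is a constant plus at most $CK$ independent terms bounded by $C_\epsilon\tau L^2$. Since $h=K\tau$, both are within $\epsilon h$ of their means except with probability $4\exp(-c_\epsilon K/L^4)$. This is at most $\delta/6$ when $K/\ell$ is large.

On this event, for small $\epsilon$, we have $Z\ge1/2$ and $\ip{U/\sqrt Z}A\ge1-(C_1+2)\epsilon h$. By \eqref{eq:lin}, the distribution $R=W_0/Z$ satisfies
\[
\gamma_+^2\HE^2(P,R)-\HE^2(Q,R)\le(C_1+2)\epsilon h/\theta .
\]
If $\HE(Q,R)<\gamma\HE(P,R)$, then $\sqrt h\le(1+\gamma)\HE(P,R)$, and the left side is at least $(\gamma_+^2-\gamma^2)h/(1+\gamma)^2$. We fix $\epsilon$ small enough to rule this out. Then $R$ satisfies $\cH_0$. The argument for $W_1$ is symmetric.

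\emph{The affinity.} Let $n=c_1/(\tau L)=c_1K/(hL)$ with $c_1$ small. Then $n\ge40\ell$ when $K/\ell$ is large. The cell counts are independent, and given these counts the two processes have the same law. The count of a cell has law $\Poi(\lambda Y)$ under one prior and $\Poi(\lambda Y')$ under the other, with $\lambda\le Cn\tau\le\epsilon^3/(140L)$. So the affinity is at least
\[
(1-e^{-L})^{CK}\ge\exp(-2C\ell^2/K)>e^{-c_0\ell}.
\]
Lemma~\ref{lem:reduce} gives $N^*_\delta>n/4$, as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:phase}}

\subsection{Upper bound}

Near $\gs$ we add to $T$ a term that exploits repeated observations of light symbols.

\begin{Lemma}\label{lem:crit}
There are universal $\eta_0,\kappa_0>0$ such that, if $\kappa\ge\kappa_0$ and $\kappa^{-1/5}\le\eta\le\eta_0$, then $N_\delta(k,h,\gs-\eta)\le C\eta^3\kappa\ell/h$.
\end{Lemma}
\begin{proof}
For a large constant $C_1$ chosen below, set
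\[
n=\frac{C_1\eta^3\kappa\ell}h,\qquad L=\frac{\log\kappa}{10},\qquad M=\frac L{2\cdot10^8},\qquad \tau=\frac{10^{-4}}{nM}.
\]
Take $\kappa_0$ so large that $M\ge1$ and $\log(e+k/\ell)\le2\log\kappa$. Build $T$ at slackness $\gs$ with $t=1/2$. Then $\theta=\sqrt2-1$ and $|a-b|\le2|d|$.

\emph{The correction.} Let $\xi(0)=0$ and $\xi(j)=(-M)^{j-1}j!/(2j-1)!$ for $j\ge1$. Then $\xi(1)=1$ and $|\xi(j)|\le M^{j-1}/(j-1)!\le e^M$. For $N\sim\Poi(\lambda)$, summing the series gives
\[
\EE[N-\xi(N)]=\lambda\chi(\lambda),\qquad \chi(\lambda)=1-e^{-\lambda}\frac{\sin\sqrt{M\lambda}}{\sqrt{M\lambda}} .
\]
From $\min(y^2,1)/7\le1-(\sin y)/y\le y^2/6$ and $M\ge1$ we get
\begin{equation}\label{eq:chi}
\tfrac17\min(M\lambda,1)\le\chi(\lambda)\le2\min(M\lambda,1).
\end{equation}
Let $\Lambda=\{x\notin V:\min(p,q)<\max(p,q)/64\}$. For $x\in\Lambda$ define
\[
\epsilon_x=\Big(\frac{nMw(x)^2}{400}\Big)^{1/3},\qquad
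\Delta_x=\epsilon_x\Big(\frac{N_x}n-\frac{w(x)^2}2\Big)-\frac{N_x-\xi(N_x)}{7n}.
\]
We decide by the sign of $T'=T+\sum_{x\in\Lambda}\mathrm{sign}(d(x))\Delta_x$.

\emph{The mean.} Write $\EE T'=\sum_xG(x)$, where $G=(a-b)\EE\hat u$ on $V$, $G=g+\mathrm{sign}(d)\EE\Delta$ on $\Lambda$, and $G=g$ elsewhere. Put $\bar p=(p+q)/2$, $J=r\min(nMr,1)$, and
\[
s_0=G-2uA+u^2+\bar p,\qquad s_1=-G-2uB+u^2+\bar p .
\]
We claim that at every symbol
\begin{equation}\label{eq:gain}
\min(s_0,s_1)\ge c\,d^2\min\{1,(nMd^2)^{1/3}\}+\frac{d^2}{16}1_V+\frac J{100}1_\Lambda .
\end{equation}
By symmetry assume $p\ge q$. The case $p=0$ is immediate, so let $p>0$.

First let $x\in V$. With $g$ in place of $G$, both $s_0$ and $s_1$ equal $(u-w)^2+d^2/4$. Since $nLτ\ge128^2$ and $v=w+d/2$, \eqref{eq:bias} gives
\[
|G-g|\le d\,(|u-w|+d/2)/8\le(u-w)^2+d^2/8 .
\]
So $\min(s_0,s_1)\ge d^2/8$, which implies \eqref{eq:gain}.

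Off $V$, with $g$ in place of $G$, the values of $s_0$ and $s_1$ are
\begin{equation}\label{eq:slack}
\frac aw(u-w)^2+2u(a-A)+\bar p-w^2,\qquad \frac bw(u-w)^2+2u(b-B)+\bar p-w^2 .
\end{equation}
Suppose $x\notin V\cup\Lambda$. If $B\ge0$, then $\bar p-w^2=d^2/4$. If $B<0$, then $w=(\sqrt{2p}-\theta\sqrt q)/2$, so $\bar p-w^2\ge\theta\sqrt{pq/2}\ge p/32\ge d^2/32$. Either way \eqref{eq:gain} holds.

Finally let $x\in\Lambda$. Then $-B\ge(\theta-\sqrt2/8)\sqrt p\ge\sqrt p/5$. Hence $b=0$, $a=2w$ and $p/3\le w^2\le p/2$. As $p\le\tau$, we have $\epsilon:=\epsilon_x\le1/200$. By \eqref{eq:chi} and \eqref{eq:slack},
\[
s_0\ge2(u-w)^2+\epsilon\Big(u^2-\frac{w^2}2\Big)-\frac{2J}7,\qquad
s_1\ge\frac{uw}2-\epsilon\Big(u^2-\frac{w^2}2\Big)+\frac J{49}.
\]
Consider $s_1$. If $\epsilon u\le w/2$, then $\epsilon u^2\le uw/2$. Otherwise $nMr>nMw^2/(4\epsilon^2)=100\epsilon$, so $\epsilon u^2\le J/100$. In both cases $s_1\ge\epsilon w^2/2+J/100$.

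Consider $s_0$. If $u\ge2w$, then $2(u-w)^2\ge u^2/2\ge J/2$. If $u<2w$, then
\[
J\le16nMw^4=6400\epsilon^3w^2\le0.16\,\epsilon w^2,\qquad 2(u-w)^2+\epsilon u^2\ge\frac{2\epsilon w^2}{2+\epsilon}\ge0.99\,\epsilon w^2 .
\]
In both cases $s_0\ge\epsilon w^2/4+J/100$. Since $w^2\ge d^2/3$, this proves \eqref{eq:gain}.

Now assume $\cH_0$ at slackness $\gs-\eta$, which is at least $3/2$ when $\eta_0\le1/4$. The triangle inequality gives $D\le9h$, and then \eqref{eq:lin} gives $\ip uA-1\ge-C\eta h$. The symbols with $d^2\ge h/k$ contribute at least $h$ to $\|d\|^2=2h$. Also $nMh/k\ge C_1\eta^3M/\log(e+k/\ell)\ge cC_1\eta^3$. Summing \eqref{eq:gain} therefore yields
\begin{equation}\label{eq:meancrit}
\EE T'\ge-C\eta h+c\,h\min\{1,C_1^{1/3}\eta\}+E,\qquad E:=\frac{\|d1_V\|^2}{16}+\sum_{x\in\Lambda}\frac{J(x)}{100}.
\end{equation}

\emph{The deviation.} Up to an additive constant, $n\Delta_x$ equals
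\[
(\epsilon_x-\tfrac17)N_x+\tfrac171_{N_x=1}+\tfrac17\xi(N_x)1_{N_x\ge2}.
\]
We apply Bernstein's inequality separately to the three resulting signed sums over $\Lambda$. The first two have increments bounded by one and variance at most $nR(\Lambda)$. Since $q\le Cd^2$ on $\Lambda$, we have $R(\Lambda)\le2Q(\Lambda)+4D\le Ch$. The third has terms bounded by $e^M\le e^L$. Its variance is at most $e^{2L}n\sum_\Lambda J$, because $\Pr(N_x\ge2)\le nJ(x)$. Together with Lemma~\ref{lem:dev}, this shows that with probability at least $1-\delta/2$,
\[
|T'-\EE T'|\le C\sqrt{\frac{h\ell}n}+Ce^L\Big(\sqrt{\frac{E\ell}n}+\frac\ell n\Big)\le E+C\sqrt{\frac{h\ell}n}+\frac{Ce^{2L}\ell}n\le E+C\eta h .
\]
The last step uses $\eta^5\kappa\ge1$ and $e^{2L}=\kappa^{1/5}\le\eta^4\kappa$. The constants $c,C$ here and in \eqref{eq:meancrit} do not depend on $C_1\ge1$. Choosing $C_1$ large and then $\eta_0$ small gives $T'>0$ on this event. The case $\cH_1$ is symmetric, and we pass to a fixed sample size as before.
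\end{proof}

\begin{proof}[Proof of the upper bound]
For $\gamma\le\gs$, repeat the proof of the upper bound in Theorem~\ref{thm:main} with $\gamma_-=(1+\gamma)/2$ and $t=1/2$, and with $\tau$ so small that $V$ is the support of $P+Q$. This $\tau$ is separating, because $w=(\sqrt p+\sqrt q)/2$. Using $K=k$ in Lemma~\ref{lem:mean}, we get
\[
N_\delta(k,h,\gamma)\le\frac{C\kappa\ell}{(\gamma-1)^2h}.
\]
Enlarge $\kappa_0$ so that $\kappa_0^{-1/5}\le\eta_0$. The last display suffices if $\kappa\le\kappa_0$ or $\gs-\gamma\ge\eta_0$. Otherwise apply Lemma~\ref{lem:crit} with $\eta=\max(\gs-\gamma,\kappa^{-1/5})$, and use monotonicity in $\gamma$.

For $\gamma>\gs$, the first term of the minimum follows by monotonicity. The second is Theorem~\ref{thm:main} with $\gamma_-=\gs$.
\end{proof}

\subsection{Lower bound}

One pair is hard for every $\gamma$ and $\delta$. Take a symbol $0$ and two disjoint sets $\cX_P,\cX_Q$ of $m=\lfloor(k-1)/2\rfloor\ge k/4$ further symbols. Both $P$ and $Q$ give mass $1-h$ to $0$. The remaining mass of $P$ is uniform on $\cX_P$, and that of $Q$ is uniform on $\cX_Q$. Write $N^*=N^*_\delta(P,Q,\gamma)$.

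Let $\alpha_0=(1-\gamma^{-2})^2$. Let $R_0$ spread mass $\alpha_0h$ uniformly on $\cX_P$ and put the rest on $0$. Then $\ip{\sqrt{r_0}}A\ge1-h+(1+\theta)\sqrt{\alpha_0}\,h=1$, so $R_0$ satisfies $\cH_0$. Its mirror image satisfies $\cH_1$, and the two have affinity $1-\alpha_0h\ge e^{-2\alpha_0h}$. By \eqref{eq:aff},
\begin{equation}\label{eq:two}
N^*\ge\frac{c\,\ell}{(1-\gamma^{-2})^2h}.
\end{equation}
This proves the lower bound if $\kappa$ is bounded by a constant or if $\gamma\ge\gs+1/4$. The next lemma covers the other cases.

\begin{Lemma}\label{lem:hard}
Let $\kappa$ exceed a large universal constant, and let $\kappa^{-1/5}/20\le\epsilon\le1/10$. Suppose that $0\le\alpha'\le\alpha$, $\alpha+\alpha'\le1$ and $(1-5\epsilon)\sqrt\alpha\ge1-\gamma^{-2}$. Then
\[
N^*\ge\frac{c\,\ell}h\min\Big\{\frac{\epsilon^3\kappa}\alpha,\ \frac1{(\sqrt\alpha-\sqrt{\alpha'})^2}\Big\}.
\]
\end{Lemma}
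\begin{proof}
Since $\kappa\le1+k/\ell$, the ratio $k/\ell$ is large. Take independent copies $Y_x,Y'_x$ from Lemma~\ref{lem:prior}, with $L=\lceil2\log(k/\ell)\rceil$. Let $W_0$ give mass $1-(\alpha+\alpha')h$ to $0$, mass $\alpha hY_x/m$ to $x\in\cX_P$, and mass $\alpha'hY'_x/m$ to $x\in\cX_Q$. Let $W_1$ be its mirror image.

By Bernstein's inequality, the averages of $Y_x$, $Y'_x$, $\sqrt{Y_x}$ and $\sqrt{Y'_x}$ are all within $\epsilon$ of their means, except with probability
\[
8\exp(-cm\epsilon^4/L^2)\le8\exp\left(-c\,\ell(k/\ell)^{1/5}/L^2\right)\le\delta/6 .
\]
On this event $Z=W_0(\cX)$ satisfies $|Z-1|\le\epsilon h$, and
\[
\ip{\sqrt{W_0}}A\ge1-h+h\left((1+\theta)(1-2\epsilon)\sqrt\alpha-2\theta\epsilon\sqrt{\alpha'}\right)\ge1-h+h(1+\theta)(1-4\epsilon)\sqrt\alpha .
\]
We have $1-4\epsilon\ge(1+\epsilon)(1-5\epsilon)$ and $(1+\theta)(1-\gamma^{-2})=1$. So the right side is at least $1+\epsilon h\ge\sqrt Z$, and $W_0/Z$ satisfies $\cH_0$.

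Let $n$ be the claimed bound with a small constant $c_1$ in place of $c$. If $n<40\ell$, then \eqref{eq:two} already gives $N^*\ge cn$. Otherwise put $\lambda=n\alpha h/m$ and $\lambda'=n\alpha'h/m$. Since $\kappa\ell\le Ck/L$, we have $\lambda'\le\lambda\le\epsilon^3/(140L)$. By convexity and $\EE Y=1$,
\[
\HE^2(\Poi(\lambda Y),\Poi(\lambda'Y))\le\tfrac12(\sqrt\lambda-\sqrt{\lambda'})^2\le\frac{c_1\ell}{2m}.
\]
Lemma~\ref{lem:prior} and the triangle inequality then give
\[
\HE^2(\Poi(\lambda Y),\Poi(\lambda'Y'))\le c_1\ell/m+2(\ell/k)^2\le1/2 .
\]
Multiplying over the $2m$ symbols, the two processes have affinity at least $\exp(-4c_1\ell-4\ell^2/k)>e^{-c_0\ell}$. Apply Lemma~\ref{lem:reduce}.
\end{proof}

\begin{proof}[Proof of the lower bound]
We may assume that $\kappa$ is large, and in particular that $\kappa^{-1/5}\le1/4$. The function $1-\gamma^{-2}$ is concave. At $\gs$ it has value $1/\sqrt2$ and slope $2/\gs^3\in(1/4,1/3)$.

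Let $\gamma=\gs-\eta>1$ with $\eta\ge\kappa^{-1/5}$. Choose $\epsilon=\eta/20$ and $\sqrt\alpha=\sqrt{\alpha'}=(1-\gamma^{-2})/(1-\eta/4)$. Since $1-\gamma^{-2}\le1/\sqrt2-\eta/4$, we have $\alpha\le1/2$. Also $\alpha\le16(\gamma-1)^2$. Lemma~\ref{lem:hard} gives $N^*\ge c\eta^3\kappa\ell/((\gamma-1)^2h)$. This suffices, because $\eta^3\kappa\ge\kappa^{2/5}$.

Let $\gamma=\gs+\eta$ with $\kappa^{-1/5}\le\eta\le1/4$. Choose $\epsilon=\eta/20$, $\sqrt\alpha=1/\sqrt2+\eta$ and $\alpha'=1-\alpha$. Then $(1-5\epsilon)\sqrt\alpha\ge1/\sqrt2+3\eta/4\ge1-\gamma^{-2}$ and $\sqrt\alpha-\sqrt{\alpha'}\le4\eta$. As $\eta^3\kappa\ge\eta^{-2}$, Lemma~\ref{lem:hard} gives $N^*\ge c\ell/(\eta^2h)$.

At $\eta=\kappa^{-1/5}$ the last bound is $c\kappa^{2/5}\ell/h$. By monotonicity it covers the remaining range $|\gamma-\gs|\le\kappa^{-1/5}$.
\end{proof}

\section{Proofs of other results}

\subsection{Proof of Lemma~\ref{lem:root}}\label{sec:root}

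We start from the identities
\[
y=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-sy^2}}{s^{3/2}}\,ds,\qquad
e^{-\sigma y^2}=\frac1{\sqrt{\pi\sigma}}\int_0^\infty\cos(\omega y)e^{-\omega^2/(4\sigma)}d\omega .
\]
Split the first integral at $s=1$, and apply the second identity with $\sigma=s-1$. This gives
\[
y=\frac1{\sqrt\pi}+\frac1{2\sqrt\pi}\int_0^1\frac{1-e^{-sy^2}}{s^{3/2}}\,ds-e^{-y^2}\int_0^\infty\cos(\omega y)\rho(\omega)\,d\omega,
\]
where
\[
\rho(\omega)=\frac1{2\pi}\int_0^\infty\frac{e^{-\omega^2/(4\sigma)}}{\sigma^{1/2}(1+\sigma)^{3/2}}\,d\sigma .
\]
Setting $y=0$ shows $\int_0^\infty\rho=1/\sqrt\pi$. Bounding $1+\sigma$ below by $\sigma$ gives $\rho(\omega)\le2/(\pi\omega^2)$ and $|\rho'(\omega)|\le4/(\pi\omega^3)$. Let $\Omega=\sqrt L$ and $\phi=\phi_0-\phi_1$, where
\[
\phi_0(j)=\frac1{\sqrt\pi}+\frac1{2\sqrt\pi}\int_0^1\frac{1-(1-s)^j}{s^{3/2}}\,ds,\qquad
\phi_1(j)=\frac{(-1)^jj!}{(2j)!}\int_0^\Omega\omega^{2j}\rho(\omega)\,d\omega .
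\]

\emph{Bias.} We have $\EE(1-s)^N=e^{-sy^2}$ and $\EE[(-\omega^2)^NN!/(2N)!]=e^{-y^2}\cos(\omega y)$. Hence
\[
\beta(y)=e^{-y^2}I(y),\qquad I(y)=\int_\Omega^\infty\cos(\omega y)\rho(\omega)\,d\omega,\qquad |I(y)|\le\frac2{\pi\Omega}.
\]
For $y>0$, change variables to $\omega y$, differentiate in $y$, and change back. The bounds on $\rho$ and $\rho'$ justify the differentiation, and
\[
yI'(y)=-\Omega\cos(\Omega y)\rho(\Omega)-\int_\Omega^\infty\cos(\omega y)\big(\rho(\omega)+\omega\rho'(\omega)\big)d\omega .
\]
So $|yI'(y)|\le8/(\pi\Omega)$. It follows that $|\beta(y)|\le1/\Omega$ and $|y\beta'(y)|\le4/\Omega$. The first bound gives $|\beta(y)-\beta(z)|\le2/\Omega$, which is at most $4|y-z|/(\Omega z)$ when $y<z/2$. When $y\ge z/2$, the second gives $|\beta(y)-\beta(z)|\le8|y-z|/(\Omega z)$.

\emph{Tails.} We have
\[
0\le\phi_0(j+1)-\phi_0(j)=\frac1{2\sqrt\pi}\int_0^1\frac{(1-s)^j}{\sqrt s}\,ds\le\frac1{\sqrt{j+1}} .
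\]
Since $(2j)!\ge2^j(j!)^2$, also $|\phi_1(j)|\le(L/2)^j/j!\le2^{-j}e^L$. So $|\phi(j+1)-\phi(j)|\le Ce^L(\sqrt{j+1}-\sqrt j)$, and $\phi(N)$ is a $Ce^L$-Lipschitz function of $\sqrt N$. The Poisson Chernoff bound and the inequality $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$ give $\Pr(|\sqrt N-y|\ge z)\le2e^{-z^2}$. The sub-Gaussian bound follows.

\subsection{Proof of Lemma~\ref{lem:prior}}\label{sec:prior}

We use duality followed by a change of measure, as in \cite{wy}. Let $z=4/\epsilon^2$ and $\bar y=9L^2/\epsilon^3$. For a polynomial $f$ of degree at most $L$, Markov's inequality states that $|f'|\le2L^2(\bar y-1)^{-1}\sup_{[1,\bar y]}|f|$ on $[1,\bar y]$. Hence $|f(1)-f(z)|\le\epsilon\sup_{[1,\bar y]}|f|$.

By the Hahn-Banach and Riesz theorems, there is a signed measure $\sigma_+-\sigma_-$ on $[1,\bar y]$, of norm at most $\epsilon$, that integrates every such $f$ to $f(1)-f(z)$. Taking $f=1$ shows that $\sigma_+$ and $\sigma_-$ have a common mass $s\le\epsilon/2$. Write $\delta_y$ for the point mass at $y$. The distributions
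\[
\nu=\frac{\delta_1+\sigma_-}{1+s},\qquad\nu'=\frac{\delta_z+\sigma_+}{1+s}
\]
have the same moments up to order $L$. Let $Y$ have law $\nu(dy)/y$ on $[1,\bar y]$, with the remaining mass at zero, and define $Y'$ from $\nu'$ in the same way. Then both have mean one, their moments agree up to order $L+1$, and
\[
\EE Y^2\le1+s\bar y\le6L^2/\epsilon^2,\qquad\EE\sqrt Y\ge\frac1{1+s}\ge1-\epsilon,\qquad\EE\sqrt{Y'}\le z^{-1/2}+s\le\epsilon .
\]
Finally, $\Pr(\Poi(\lambda Y)=j)=\sum_{i\ge j}(-1)^{i-j}\lambda^i\EE Y^i/(j!(i-j)!)$. The terms with $i\le L$ are the same for $Y'$. Since $2\lambda\bar y\le L/e^2$ and $i!\ge(i/e)^i$, the two mixtures satisfy
\[
\HE^2\le\TV\le\sum_{i>L}\frac{(2\lambda\bar y)^i}{i!}\le\sum_{i>L}e^{-i}\le e^{-L}.
\]

\subsection{Proof of Corollary~\ref{cor}}

The first part follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:star}, and from Theorem~\ref{thm:phase} with $k\to\infty$.

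In the second part, $A,B\ge0$ at slackness $\gamma_0$. So $t=1/2$ gives $w=(\sqrt p+\sqrt q)/2$ for every $\tau$, and $K_{\gamma_0}=0$.

In the third part, $V$ is empty for every $\tau$, so $K_\gamma\in\{0,\infty\}$. For $\gamma>\gamma_0$, apply Theorem~\ref{thm:main} along values $\gamma_-\to\gamma_0$ with $K_{\gamma_-}=0$. For $\gamma<\gamma_0$, apply it with any $\gamma_+\in(\gamma,\gamma_0)$.

\section{Conclusion}

An effective alphabet size determines the cost of robust Hellinger testing for every pair of distributions, up to constants and an arbitrarily small change in the slackness. On finite alphabets, the worst-case cost is determined up to universal constants in the alphabet size, distance, error and slackness together. We did not optimize the numerical constants, and those in Lemma~\ref{lem:crit} are too large for practical use. It remains open to find a formula for each individual pair that is tight without any change in the slackness.

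\end{document}
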